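# On the Accuracy Threshold of Shuffling-Type Gradient Algorithms without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Tran showed that shuffling SGD approaches a global solution of a non-convex finite sum whose components are star-smooth-convex and satisfy an average PL inequality. Their bound has a residual term, proportional to the gradient variance at the solution, that no learning rate removes. We show that such a term is unavoidable, and we find its best possible value exactly. Above this threshold, shuffling SGD succeeds with any data order in a number of epochs independent of the dimension. Below it, every randomized algorithm needs exponentially many queries, even if each query reveals all components exactly. For ill-conditioned problems we also determine how the cost diverges at relative distance $\theta$ above the threshold. It is of order $\theta^{-3}$ for shuffling SGD with a worst-case order, and of order $\theta^{-3/2}$ for the best algorithm.

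## 1 Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with smooth and possibly non-convex components. Shuffling SGD takes one gradient step on each component per epoch, in a deterministic or random order.

Nguyen and Tran (2023) analyze this method under two structural conditions. The first is an *average PL inequality* with constant $\mu$. The second is *star-$M$-smooth-convexity* of the components around a minimizer $w_*$. They bound the average optimality gap over $T$ epochs by

$$\mathcal O(T^{-2/3})+C\sigma_*^2,\qquad \sigma_*^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(w_*)\|^2,$$

where $C>(2+M)/\mu$. To obtain a complexity result, they assume that $\sigma_*^2$ is at most a multiple of the target accuracy.

For convex components, no such assumption is needed. There the variance only measures sampling noise, whose effect disappears with small steps, variance reduction or full gradients. One might expect the same remedies to work here, which leads to our question:

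> *How small must the variance be for a global solution to be reachable, and what is the cost of working near that limit?*

Let the components be $L$-smooth, and put $\Lambda=\min\{L,M\}$. Suppose that $\sigma_*\le\sigma$ and that the initial point is within distance $R$ of $w_*$. The answer is governed by

$$\varepsilon_*:=\min\{\varepsilon_\sigma,\varepsilon_R\},\qquad \varepsilon_\sigma:=\frac{\sigma^2}{2}\Big(\frac1\mu-\frac1\Lambda\Big),\qquad \varepsilon_R:=\frac{L\Lambda R^2}{2(L+\Lambda)}.\tag{2}$$

The term $\varepsilon_R$ matters only when the initial point is already close to $w_*$.

**Contributions.**

- We prove that $\varepsilon_*$ is an exact threshold for all $L,M,\sigma,R$ and $\mu\le\Lambda$. Shuffling SGD reaches every accuracy above it at a dimension-free cost. Every accuracy below it requires $e^{\Omega(d)}$ queries from any algorithm.
- We show that shuffling SGD reaches accuracy $\varepsilon_\sigma+\theta\sigma^2/(2\mu)$ in $\mathcal O(\theta^{-3})$ epochs. For a fixed cyclic order, no learning rate schedule bounded by $1/(2L)$ improves this.
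- We show that the optimal randomized query complexity for the same accuracy is $\Theta(\theta^{-3/2})$. For ill-conditioned problems with $M=2L$ and $R$ not too small, both pairs of bounds match up to absolute constants in $L,\mu,\sigma,R$ and $\theta$.

### 1.1 Related Work

**Shuffling methods.** For convex problems, or when $F$ itself satisfies the PL inequality, shuffling SGD reaches any accuracy whatever the variance (Ahn et al., 2020; Mishchenko et al., 2020; Nguyen et al., 2021; Liu, 2026). Lower bounds in that literature, such as those of Safran and Shamir (2020), concern the speed at which the error tends to zero. Our epoch estimate borrows the shifted reference points of Mishchenko et al. (2020).

**Structured non-convexity and residual errors.** Star-smooth-convexity is called star-cocoercivity in work on variational inequalities (Gorbunov et al., 2022). Under quasar-convexity, SGD has no irreducible error (Gower et al., 2021). Apart from Nguyen and Tran (2023), the closest work is that of Islamov et al. (2024). Their $\alpha$-$\beta$ condition yields guarantees with a residual proportional to the failure of interpolation, which they attribute to local minima that trap SGD. We know of no earlier work that determines such a residual exactly over all algorithms, or the complexity of approaching it.

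**Acceleration and lower bounds.** Hinder et al. (2020) determined the deterministic complexity of smooth quasar-convex minimization up to a logarithm. Our accelerated method is the continuized scheme of Even et al. (2021), which Wang and Wibisono (2023) applied to quasar-convex functions. We run their argument against a raised reference level.

Hiding a well in a flat landscape goes back to Nemirovski and Yudin (1983). Our chain function is modeled on those of Carmon et al. (2021) and Hinder et al. (2020), and its random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020). The new step is to place a hard problem directly above the threshold while keeping the constants $L,M,\mu,\sigma$ exact. A constant-factor loss in $L$, $\mu$ or $\sigma$ would move the threshold itself.

## 2 Theoretical Setting

We take the initial point to be the origin.

> **Algorithm 1 (Shuffling-type gradient algorithm).** Set $\tilde w_0=0$. For $t=1,\dots,T$:
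> 1. Choose any permutation $\pi^{(t)}$ of $[n]$, and set $w_0^{(t)}=\tilde w_{t-1}$.
> 2. For $i=1,\dots,n$, set $w_i^{(t)}=w_{i-1}^{(t)}-\frac{\eta_t}{n}\nabla f_{\pi^{(t)}(i)}(w_{i-1}^{(t)})$.
> 3. Set $\tilde w_t=w_n^{(t)}$.

Fix $n\ge2$ and positive numbers $L,M,\mu,\sigma,R$ with $\mu\le\Lambda$. Let $w_*$ be a global minimizer of $F$, and write

$$F_*=F(w_*),\qquad a_i=\nabla f_i(w_*),\qquad S(w)^2=\frac1n\sum_{i=1}^n\|\nabla f_i(w)\|^2 .$$

Thus $\sum_i a_i=0$ and $\sigma_*=S(w_*)$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f_i^*:=\inf f_i>-\infty$.

**Assumption 2 (Average PL).** For all $w$, $\;S(w)^2\ge\frac{2\mu}{n}\sum_i[f_i(w)-f_i^*]$.

**Assumption 3 (Star-smooth-convexity).** For all $w$ and $i$,
$$\|\nabla f_i(w)-a_i\|^2\le M\langle\nabla f_i(w)-a_i,\,w-w_*\rangle .$$

**Assumption 4.** $\sigma_*\le\sigma$ and $\|w_*\|\le R$.

Averaging Assumption 3 shows that $\nabla f_i(w)=a_i$ at every stationary point of $F$. Hence $\sigma_*$ does not depend on the choice of minimizer.

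Nguyen and Tran also allow a weaker form of Assumption 3, imposed only along the run. With $j=\pi^{(t)}(i)$ and some $N\ge0$, it reads

$$\|\nabla f_j(w_{i-1}^{(t)})-a_j\|^2\le M\langle\nabla f_j(w_{i-1}^{(t)})-a_j,\,w_{i-1}^{(t)}-w_*\rangle+\frac Nn\sum_{l=1}^n\|w_l^{(t)}-w_0^{(t)}\|^2.\tag{3}$$

Under Assumption 3 we take $N=0$. We write $H=L+M+\sqrt N$.

### 2.1 Query Complexity

Let $\mathcal F_d$ be the class of problems (1) on $\mathbb R^d$ that satisfy Assumptions 1–4. A *query* at $w$ returns the germs at $w$ of all $n$ components, including their values and any derivatives that exist.

**Definition 1.** $\mathcal Q_d(\hat\varepsilon)$ is the smallest query budget with which some randomized algorithm returns a point $\hat w$ satisfying $\mathbb E[F(\hat w)]-F_*\le\hat\varepsilon$ on every problem in $\mathcal F_d$.

This oracle has no sampling noise, so lower bounds on $\mathcal Q_d$ cover full-batch, variance-reduced and higher-order methods.

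### 2.2 Two Bounds on the Optimality Gap

The two terms in (2) come from the following lemma.

**Lemma 1.** *Under Assumptions 1–4, every $w$ satisfies, with $r=\|w-w_*\|$,*

$$F(w)-F_*\le\varepsilon_\sigma+\frac{S(w)^2-\sigma_*^2}{2\mu},\tag{4}$$

$$F(w)-F_*\le\varepsilon_R\frac{r^2}{R^2}+r\|\nabla F(w)\|.\tag{5}$$

*Without Assumption 3, inequality (4) holds with $\Lambda$ replaced by $L$ in $\varepsilon_\sigma$.*

## 3 The Threshold for Convergence to a Global Solution

All proofs are in the Appendix. We start with a one-epoch estimate for

$$D_t^2:=\frac1n\sum_{i=1}^n\big\|\nabla f_{\pi^{(t)}(i)}(w_{i-1}^{(t)})-a_{\pi^{(t)}(i)}\big\|^2 .$$

**Lemma 2.** *Suppose that Assumptions 1 and 4 and condition (3) hold, and that $\eta_t=\eta\le1/(4H)$. Then*

$$\|\tilde w_t-w_*\|^2\le\|\tilde w_{t-1}-w_*\|^2-\frac\eta MD_t^2+\frac{4H^2}{M}\eta^3\sigma^2,\tag{6}$$

$$S(\tilde w_{t-1})\le(1+\eta L)(\sigma_*+D_t),\qquad \|\nabla F(\tilde w_{t-1})\|\le D_t+\eta L(\sigma_*+D_t).\tag{7}$$

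The variance enters (6) at order $\eta^3$, so the average of $D_t^2$ can be made arbitrarily small. Lemma 1 then gives our first result.

**Theorem 1.** *Under Assumptions 1–4, the following hold for every choice of permutations.*

*(a) Let $\theta\in(0,1]$, $\eta_t=\theta/(16H)$ and $T\ge1024\,MHR^2/(\sigma^2\theta^3)$. Then*
$$\frac1T\sum_{t=1}^T[F(\tilde w_{t-1})-F_*]\le\varepsilon_\sigma+\frac{\theta\sigma^2}{2\mu}.$$
*If (3) replaces Assumption 3, this holds with $\Lambda$ replaced by $L$.*

*(b) With $\eta_t=1/(4H\sqrt T)$, the same average is at most $\varepsilon_*+\mathcal O(T^{-1/4})$. The implied constant depends only on $L,M,\mu,\sigma,R$.*

No algorithm can go below this level at a dimension-free cost.

**Theorem 2.** *Let $d\ge2$ and $0<\hat\varepsilon<\varepsilon'\le\varepsilon_*$. Then*
$$\mathcal Q_d(\hat\varepsilon)+1\ge\Big(1-\frac{\hat\varepsilon}{\varepsilon'}\Big)\Big(\frac{\varepsilon_R}{\varepsilon'}\Big)^{(d-1)/2}.$$

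**Corollary 1.** *If $\hat\varepsilon>\varepsilon_*$, then $\sup_d\mathcal Q_d(\hat\varepsilon)<\infty$. If $0<\hat\varepsilon<\varepsilon_*$, then $\mathcal Q_d(\hat\varepsilon)=e^{\Theta(d)}$ as $d\to\infty$.*

This identifies the best constant in the small variance assumption. Suppose that $\hat\varepsilon<\varepsilon_R$ and $\mu<\Lambda$. Accuracy $\hat\varepsilon$ has a dimension-free cost when

$$\sigma^2<\frac{2\mu\Lambda}{\Lambda-\mu}\,\hat\varepsilon ,$$

and an exponential cost when the opposite strict inequality holds.

Shuffling SGD therefore has the best possible threshold. Another method approaches that threshold faster.

**Theorem 3.** *For every $\theta\in(0,1]$ and every $d$,*
$$\mathcal Q_d\Big(\varepsilon_\sigma+\frac{\theta\sigma^2}{2\mu}\Big)\le2\Big\lceil\frac{6MR}{\sigma}\sqrt{\frac L\mu}\;\theta^{-3/2}\Big\rceil .$$
*The algorithm uses only gradients of $F$.*

Our last theorem shows that both exponents are sharp. Its hypotheses imply $\varepsilon_*=\varepsilon_\sigma$. We have not optimized the numerical constants.

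**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n$ be a multiple of $4$, and suppose that*
$$M\ge2L,\qquad \mu\le10^{-4}L,\qquad LR^2\ge64\sigma^2/\mu,\qquad 0<\theta\le10^{-4}.$$
*Put $\hat\varepsilon=\varepsilon_*+\theta\sigma^2/(2\mu)$.*

*(a) There is a problem in $\mathcal F_4$ on which Algorithm 1, with the identity permutation and any learning rates $0\le\eta_t\le1/(2L)$, needs at least*
$$c\,\frac{L^2R^2}{\sigma^2}\,\theta^{-3}$$
*epochs before any convex combination of its iterates has optimality gap at most $\hat\varepsilon$.*

*(b) For all sufficiently large $d$,*
$$\mathcal Q_d(\hat\varepsilon)\ge c\,\frac{LR}{\sigma}\sqrt{\frac L\mu}\;\theta^{-3/2}.$$

**Table 1.** Cost of reaching accuracy $\hat\varepsilon$. The two middle rows assume $M=2L$ and the hypotheses of Theorem 4.

| Accuracy | Method | Complexity | Reference |
|---|---|---|---|
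| Above a level exceeding $(2+M)\sigma^2/\mu$ | Shuffling SGD | $\mathcal O(\hat\varepsilon^{-3/2})$ epochs | Nguyen and Tran (2023) |
| $\varepsilon_*+\theta\sigma^2/(2\mu)$ | Shuffling SGD, worst order | $\Theta\big(\frac{L^2R^2}{\sigma^2}\theta^{-3}\big)$ epochs | Theorems 1 and 4(a) |
| $\varepsilon_*+\theta\sigma^2/(2\mu)$ | Best algorithm | $\Theta\big(\frac{LR}{\sigma}\sqrt{L/\mu}\,\theta^{-3/2}\big)$ queries | Theorems 3 and 4(b) |
| Below $\varepsilon_*$ | Best algorithm | $e^{\Theta(d)}$ queries | Corollary 1 |

***Computational complexity.*** An epoch and a full gradient each cost $n$ individual gradients, so the middle rows are directly comparable. The value $M=2L$ is the one that Nguyen and Tran derive for smooth star-convex components.

The exponents have a common origin. By (4), an excess of order $\theta$ is compatible with component gradients that differ from their values at $w_*$ by only $\mathcal O(\theta)$. Assumption 3 then guarantees a pull toward $w_*$ of order only $\theta^2$. Shuffling SGD needs $\eta=\mathcal O(\theta)$ to keep the bias of a fixed order below this pull, which gives $\theta^{-3}$ epochs. With full gradients, the problem behaves like a quasar-convex one whose parameter is of order $\theta$, and acceleration costs $\theta^{-1}\cdot\theta^{-1/2}$.

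## 4 Conclusion and Future Research

Under the average PL inequality and star-smooth-convexity, the variance at the solution determines how deep a hidden well can be. This makes a small variance assumption necessary for every algorithm, and (2) gives its exact form. Shuffling SGD attains the threshold, with twice the optimal exponent.

Several questions remain. Theorem 4(a) uses a fixed order, and random reshuffling may have a smaller exponent. Theorem 4(b) counts queries to all components at once, so it does not settle the best dependence on $n$. The bounds near the threshold are matched only for $2L\le M=\mathcal O(L)$. Finally, our hard instances satisfy the PL inequality on average, and we have not treated the smaller class in which each component satisfies it.

# Appendix

We write $s_+=\max\{s,0\}$. All functions constructed below have locally Lipschitz gradients, so we check smoothness by bounding the Hessian almost everywhere.

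## A Theoretical setting: Proof of Lemma 1

Assumptions 1 and 3 and the Cauchy–Schwarz inequality give

$$\|\nabla f_i(w)-a_i\|\le\Lambda\|w-w_*\|.\tag{8}$$

Integrating along the segment from $w_*$ to $w_*-a_i/\Lambda$ yields $f_i^*\le f_i(w_*)-\|a_i\|^2/(2\Lambda)$. By Assumption 2,

$$F(w)-F_*\le\frac{S(w)^2}{2\mu}-\frac{\sigma_*^2}{2\Lambda}=\frac{\sigma_*^2}2\Big(\frac1\mu-\frac1\Lambda\Big)+\frac{S(w)^2-\sigma_*^2}{2\mu}.$$

This proves (4). Smoothness alone gives (8) with $L$ in place of $\Lambda$, which proves the last claim of the lemma.

For (5), let $r>0$ and $\varphi(s)=F(w_*+s(w-w_*)/r)$ for $s\in[0,r]$. Averaging (8) gives $\varphi'(s)\le\Lambda s$. Smoothness gives $\varphi'(s)\le\|\nabla F(w)\|+L(r-s)$. The claim follows because

$$\int_0^r\min\{\Lambda s,L(r-s)\}\,ds=\frac{L\Lambda r^2}{2(L+\Lambda)}.\tag{9}$$

∎

## B Upper bounds: Proofs of Lemma 2, Theorem 1, and Theorem 3

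### B.1 Proof of Lemma 2

Drop the epoch index, and relabel the components so that the permutation is the identity. Put $\alpha=\eta/n$ and $d_i=\nabla f_i(w_{i-1})-a_i$. The gradients used in the epoch have root mean square at most $\sigma_*+D$, so

$$\|w_i-w_0\|\le\eta(\sigma_*+D).\tag{10}$$

Their mean equals $\frac1n\sum_i d_i$, which has norm at most $D$. Smoothness and (10) now give both parts of (7).

Let $p_i=\alpha\sum_{l\le i}a_l$ and $r_i=w_i-w_*+p_i$. Then $p_0=p_n=0$, $\|p_i\|\le\eta\sigma$, and $r_i=r_{i-1}-\alpha d_i$. Therefore

$$\|r_i\|^2=\|r_{i-1}\|^2-2\alpha\langle d_i,w_{i-1}-w_*\rangle-2\alpha\langle d_i,p_{i-1}\rangle+\alpha^2\|d_i\|^2 .$$

Summing over $i$ and applying (3) and (10) gives

$$\|r_n\|^2-\|r_0\|^2\le-\frac{2\eta}MD^2+\frac{4N\eta^3}M(\sigma^2+D^2)+2\eta^2\sigma D+\eta^2D^2 .$$

We have $4N\eta^2\le\frac14$, $\eta\le\frac1{4M}$, and $2\eta^2\sigma D\le\frac{\eta}{2M}D^2+2M\eta^3\sigma^2$. The right side is thus at most $-\frac\eta MD^2+\frac{4N+2M^2}{M}\eta^3\sigma^2$, which proves (6). ∎

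### B.2 Proof of Theorem 1

Summing (6) gives

$$\bar D^2:=\frac1T\sum_{t=1}^TD_t^2\le\frac{MR^2}{\eta T}+4H^2\eta^2\sigma^2,\qquad \max_{t\le T}\|\tilde w_t-w_*\|^2\le R^2+\frac{4H^2}M\eta^3\sigma^2T .$$

(a) The stated parameters give $\bar D^2\le\theta^2\sigma^2/32$ and $\eta L\le\theta/16$. By (7) and Minkowski's inequality,

$$\Big(\frac1T\sum_tS(\tilde w_{t-1})^2\Big)^{1/2}\le\Big(1+\frac\theta{16}\Big)(\sigma_*+\bar D)\le\sigma_*+\frac{\theta\sigma}3 .$$

The square of the right side is at most $\sigma_*^2+\theta\sigma^2$. Averaging (4) finishes the proof, under either Assumption 3 or condition (3).

(b) Here $\bar D=\mathcal O(T^{-1/4})$ and $\|\tilde w_t-w_*\|^2\le R^2+\mathcal O(T^{-1/2})$. By (7), the averages of $S(\tilde w_{t-1})^2-\sigma_*^2$ and of $\|\nabla F(\tilde w_{t-1})\|$ are at most $\mathcal O(T^{-1/4})$. Average (4) and (5), and take the smaller bound. ∎

### B.3 Proof of Theorem 3

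Let $D(w)^2=\frac1n\sum_i\|\nabla f_i(w)-a_i\|^2$. Assumption 3 gives $D(w)^2\le M\langle\nabla F(w),w-w_*\rangle$. Since $S\le\sigma_*+D$, Young's inequality gives $S^2-\sigma_*^2\le\frac\theta2\sigma^2+\frac3\theta D^2$. Hence (4) implies, for all $w$,

$$\zeta\,[F(w)-F_*-\bar\varepsilon]\le\langle\nabla F(w),w-w_*\rangle,\qquad \zeta:=\frac{2\mu\theta}{3M}\le1,\quad \bar\varepsilon:=\varepsilon_\sigma+\frac{\theta\sigma^2}{4\mu}.\tag{11}$$

**The algorithm.** Let $T$ be the ceiling in the statement. Put $A(t)=\zeta^2t^2/(4L)$ and $\gamma(t)=\zeta t/(2L)$. Start from $t_0=0$ and $w_0=v_0=0$. For $k=0,\dots,2T-1$, draw an independent standard exponential variable $E_k$ and set

$$t_{k+1}=\min\{t_k+E_k,T\},\qquad \chi_k(t)=v_k+(t_k/t)^{2/\zeta}(w_k-v_k),\qquad u=\chi_k(t_{k+1}).$$

If $t_{k+1}=T$, stop and return $u$. Otherwise set

$$w_{k+1}=u-\tfrac1L\nabla F(u),\qquad v_{k+1}=v_k-\gamma(t_{k+1})\nabla F(u).$$

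If the loop ends without stopping, return $0$. At most $2T$ queries are made.

**The potential.** Upon stopping, set $w_{k+1}=u$ and $v_{k+1}=v_k$, and keep all variables fixed afterwards. Define

$$\Phi_k=A(t_k)[F(w_k)-F_*-\bar\varepsilon]+\tfrac12\|v_k-w_*\|^2 .$$

These finitely many random variables are bounded. Condition on the past, with $t_k<T$, and let $\phi(t)=A(t)[F(\chi_k(t))-F_*-\bar\varepsilon]$. Since $A'=\zeta\gamma$ and $A\chi_k'=\gamma\,(v_k-\chi_k)$, inequality (11) gives

$$\phi'(t)\le\gamma(t)\langle\nabla F(\chi_k(t)),v_k-w_*\rangle .$$

The exponential law gives

$$\mathbb E[\phi(t_{k+1})]-\phi(t_k)=\int_{t_k}^T\phi'(t)e^{-(t-t_k)}dt=\mathbb E\big[\phi'(t_{k+1})\mathbf 1_{t_{k+1}<T}\big].$$

On the event $t_{k+1}<T$, the two gradient updates change the potential by at most

$$\Big(\frac{\gamma^2}2-\frac A{2L}\Big)\|\nabla F(u)\|^2-\gamma\langle\nabla F(u),v_k-w_*\rangle\le-\phi'(t_{k+1}),$$

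where $A$ and $\gamma$ are evaluated at $t_{k+1}$ and we used $\gamma^2=A/L$. Thus $\mathbb E\Phi_{2T}\le\Phi_0\le R^2/2$.

**The error.** Since $F\ge F_*$ and $A(t_{2T})\le A(T)$, the output $\hat w$ satisfies

$$\mathbb E\big[(F(\hat w)-F_*)\mathbf 1_{\text{stop}}\big]\le\bar\varepsilon+\frac{R^2}{2A(T)}=\bar\varepsilon+\frac{2LR^2}{\zeta^2T^2}.$$

The probability of not stopping is $\mathbb P(\sum_{k<2T}E_k<T)\le e^T2^{-2T}\le4/T^2$. In that case the gap is at most $LR^2/2$. The expected gap is therefore at most $\bar\varepsilon+4LR^2/(\zeta T)^2\le\varepsilon_\sigma+\theta\sigma^2/(2\mu)$. ∎

## C Below the threshold: Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Put $\rho=R\sqrt{\varepsilon'/\varepsilon_R}$. Define the *well of depth $\varepsilon'$ centered at $z_*$* by

$$\nu(z)=\varphi(\|z-z_*\|),\qquad \varphi(0)=0,\qquad \varphi'(r)=\big(\min\{\Lambda r,L(\rho-r)\}\big)_+ .\tag{12}$$

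By (9), we have $0\le\nu\le\varepsilon'$, and $\nu=\varepsilon'$ when $\|z-z_*\|\ge\rho$. The eigenvalues of the Hessian are $\varphi''(r)$ and $\varphi'(r)/r$, so $\nu$ is $L$-smooth. Since $0\le\varphi'(r)\le\Lambda r$, it is star-$\Lambda$-smooth-convex around $z_*$.

Choose real numbers $s_1,\dots,s_n$ with mean $0$ and mean square $1$. For $(x,z)\in\mathbb R\times\mathbb R^{d-1}$ and $\|z_*\|\le R$, let

$$f_i(x,z)=\frac\Lambda2\Big(x+\frac{s_i\sigma}\Lambda\Big)^2+\nu(z),\qquad\text{so that}\qquad F=\frac\Lambda2x^2+\frac{\sigma^2}{2\Lambda}+\nu(z).$$

Then $w_*=(0,z_*)$, $f_i^*=0$ and $\sigma_*=\sigma$. Assumptions 1 and 3 hold in each block of variables. Assumption 2 holds because $\mu\le\Lambda$ and $\nu\le\varepsilon_\sigma$ imply

$$S^2\ge\Lambda^2x^2+\sigma^2\ge2\mu F .$$

Draw $z_*$ uniformly from the ball of radius $R$. Given an algorithm with $T$ queries, simulate it with $\nu$ replaced by the constant $\varepsilon'$. The simulated queries and output are independent of $z_*$. By comparing volumes, the probability that one of their $z$-blocks is within distance $\rho$ of $z_*$ is at most $(T+1)(\rho/R)^{d-1}$.

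Outside this event, the true run equals the simulated run, and its output has gap at least $\varepsilon'$. So for some $z_*$ the expected gap is at least $\varepsilon'[1-(T+1)(\rho/R)^{d-1}]$. Rearranging proves the theorem. ∎

### C.2 Proof of Corollary 1

For $\hat\varepsilon>\varepsilon_*$, apply Theorem 1(b) and return $\tilde w_{t-1}$ for a uniformly random $t$.

For $\hat\varepsilon<\varepsilon_*$, apply Theorem 2 with $\hat\varepsilon<\varepsilon'<\varepsilon_*$, so that $\varepsilon_R/\varepsilon'>1$. For the upper bound, (8) gives $F(w)-F_*\le\frac\Lambda2\|w-w_*\|^2$. It therefore suffices to evaluate $F$ on a $\sqrt{2\hat\varepsilon/\Lambda}$-net of the ball of radius $R$. There is such a net with at most $(1+R\sqrt{2\Lambda/\hat\varepsilon})^d$ points. ∎

## D Above the threshold: Proof of Theorem 4

The substitution $f(w)=\frac{\sigma^2}L\hat f(Lw/\sigma)$ replaces $(L,M,\mu,\sigma,R,\eta_t)$ by $(1,M/L,\mu/L,1,LR/\sigma,L\eta_t)$ and preserves $\theta$. The class also grows with $M$. We may therefore assume

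$$L=\sigma=1,\qquad M=2,\qquad \mu\le10^{-4},\qquad R^2\ge\frac{64}\mu,\qquad \varepsilon_*=\frac1{2\mu}-\frac12 .$$

Put $\kappa=96\theta\le1/100$ and $\lambda=1-3\kappa$.

### D.1 Placing a hard problem above the threshold

We construct four components and repeat each $n/4$ times consecutively. The index $j$ is taken modulo $4$. In $\mathbb R^2$, let

$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=-a_1,\quad a_4=-a_2,\qquad c_j=\tfrac14a_j+\tfrac34a_{j-1}.$$

Let $g$ be the odd function with $g'(s)=\min\{1,(2-|s|)_+\}$, and put $g_j(x)=g(\langle c_j,x\rangle)$. Then $g_{j+2}=-g_j$ and $|g_j(x)|\le\min\{\|x\|,3/2\}$. Each $g_j$ is $1$-Lipschitz and $1$-smooth.

Let $\|y_*\|,\|z_*\|\le R/2$. Let $\nu$ be the well (12) of depth $\varepsilon_*-4\kappa$ centered at $z_*$. Its radius is at most $\sqrt{2/\mu}\le R/4$. For a function $h$ of $y$, write

$$\partial h(y):=\langle\nabla h(y),y-y_*\rangle .$$

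**Lemma 3.** *Suppose that $\psi,h_1,\dots,h_4$ vanish at $y_*$ and satisfy the following conditions everywhere, where $\bar h=\frac14\sum_jh_j$.*

- *(E1) The function $\psi$ takes values in $[0,1]$ and is $1$-Lipschitz and $1$-smooth. Each $h_j$ is $\frac12$-smooth.*
- *(E2) $\partial h_j\ge\|\nabla h_j\|^2+\kappa^2[\psi^2+(\partial\psi)^2]$ for each $j$.*
- *(E3) $\frac14\sum_j\|\nabla h_j\|^2+\kappa\psi\ge4\mu\bar h$.*

*Then the components*
$$f_j(x,y,z)=\frac\lambda2\|x\|^2+\langle a_j,x\rangle+\kappa\psi(y)g_j(x)+h_j(y)+\nu(z)$$
*satisfy Assumptions 1–4 with $w_*=(0,y_*,z_*)$. Moreover,*

$$\|z-z_*\|>\frac R4\ \text{ and }\ \bar h(y)\ge\frac\kappa{48\mu}\quad\Longrightarrow\quad F(x,y,z)-F_*\ge\varepsilon_*+\frac\theta\mu>\hat\varepsilon .\tag{13}$$

*Proof.* By (E2), each $h_j$ is nondecreasing along rays from $y_*$. Thus $h_j\ge0$ and $\nabla h_j(y_*)=0$. The linear and coupling terms cancel in the average, so

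$$F=\frac\lambda2\|x\|^2+\bar h+\nu .$$

Hence $w_*$ is a minimizer, $F_*=0$, and $\nabla f_j(w_*)=(a_j,0,0)$. This gives Assumption 4. It also gives (13), because $\frac{\kappa}{48\mu}-4\kappa\ge\frac\kappa{96\mu}=\frac\theta\mu$.

*Assumption 1.* The Hessian of $\kappa\psi g_j$ has norm at most $3\kappa$. The other terms in $(x,y)$ form a $\lambda$-smooth function, and $\nu$ is $1$-smooth in a separate block. So $f_j$ is $1$-smooth. Also,

$$f_j^*\ge-\frac1{2\lambda}-\frac{3\kappa}2\ge-\frac12-4\kappa .\tag{14}$$

*Assumption 3.* The $z$-block was checked in Section C.1. The other two blocks of $\nabla f_j-\nabla f_j(w_*)$ are

$$X=\lambda x+\kappa\psi\nabla g_j,\qquad Y=\nabla h_j+\kappa g_j\nabla\psi .$$

They satisfy

$$2\langle X,x\rangle-\|X\|^2=\|x\|^2-\|x-X\|^2\ge(1-18\kappa^2)\|x\|^2-2\kappa^2\psi^2,$$

$$2\langle Y,y-y_*\rangle-\|Y\|^2\ge2\partial h_j-2\|\nabla h_j\|^2-2\kappa^2(\partial\psi)^2-\big(\tfrac12+2\kappa^2\big)\|x\|^2 .$$

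The second line uses $2\kappa\|x\||\partial\psi|\le\frac12\|x\|^2+2\kappa^2(\partial\psi)^2$. By (E2), the sum of the two right sides is nonnegative.

*Assumption 2.* The vectors $a_j+\kappa\psi\nabla g_j$ sum to zero. Since $\langle a_j,c_j\rangle=\frac14$ and $g'(s)\ge1-s^2$,

$$\frac14\sum_j\|\nabla_xf_j\|^2\ge\lambda^2\|x\|^2+1+\frac\kappa2\psi\,(1-\|x\|^2).$$

Also, $\|\nabla_yf_j\|^2\ge\frac12\|\nabla h_j\|^2-\kappa^2\|x\|^2$. Adding these bounds and using (E3) gives

$$S^2\ge\tfrac12\|x\|^2+1+2\mu\bar h .$$

On the other hand, (14) and $\nu\le\varepsilon_*-4\kappa$ give

$$\frac{2\mu}4\sum_j(f_j-f_j^*)\le\mu\|x\|^2+2\mu\bar h+2\mu\big(\varepsilon_*+\tfrac12\big)=\mu\|x\|^2+2\mu\bar h+1 .$$

This proves Assumption 2. ∎

Both applications use the step function $P$ defined by

$$P(0)=0,\qquad P'(u)=\big(\min\{u,2-u\}\big)_+ .$$

It is $1$-smooth, vanishes for $u\le0$, equals $u^2/2$ on $[0,1]$, and equals $1$ for $u\ge2$.

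### D.2 Proof of Theorem 4(a)

**The instance.** Let $y,z\in\mathbb R$. Put $\ell=R/8$, $y_*=-4\ell$, $z_*=R/2$ and $u=(y-y_*)/\ell$. Note that $\mu\ell^2\ge1$. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(u)=\frac16(\min\{u,1,7-u\})_+$. For every $j$, set

$$\psi=\Psi(u),\qquad h_j=h:=\frac\kappa{48\mu}P(u)+4\kappa^2\Psi(u)+\frac{\ell^2}8(u-5)_+^2 .$$

Primes on $h$ denote derivatives in $y$. Condition (E1) follows from $0\le\Psi\le1$, from $|\Psi'|,|\Psi''|\le\frac16$, and from

$$|h''|\le\frac{\kappa}{48\mu\ell^2}+\frac{\kappa^2}{\ell^2}+\frac14\le\frac12 .$$

For (E2), everything vanishes when $u\le0$. When $u>0$, we have $0\le h'\le\frac12(y-y_*)$, so $(h')^2\le\frac12\partial h$. It remains to show that $\kappa^2[\Psi^2+(u\Psi')^2]\le\frac12\partial h$.

- On $[0,6]$, convexity gives $\Psi\le u\Psi'\le1$. The left side is then at most $2\kappa^2u\Psi'\le\frac12\partial h$.
- For $u\ge6$, the left side is at most $3\kappa^2$, while $\partial h\ge\frac32\ell^2$.

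For (E3), note that $P'\le6\Psi'$, so $P\le6\Psi$. Hence $\kappa\Psi$ is at least $4\mu$ times the first two terms of $h$. Moreover, $(h')^2\ge\frac{\ell^2}{16}(u-5)_+^2$, which is at least $4\mu$ times the third term.

The run starts at $u=4$, and $z$ remains $0$ because the well is flat there. By (13), it suffices to show that $u$ stays at least $2$ for the stated number of epochs.

**The effect of the order.** In epoch $t$, write $\eta=\eta_t\le\frac12$ and $\alpha=\eta/n$. Compare $x$ with the sequence that starts at $0$ and, at a step on component $j$, follows

$$\bar x^+=(1-\alpha\lambda)\bar x-\alpha a_j .$$

The update of $x$ has one extra term, of norm at most $\alpha\kappa$. By induction, $\|x-\bar x\|\le\kappa/\lambda\le2\kappa$ at all times.

Let $p$ be the sum of the increments $-\alpha a_j$ made so far in the current epoch. It travels once around the square $[-\eta/4,0]^2$ and returns to $0$. The vector $b=p-\bar x$ obeys

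$$b^+=b+\alpha\lambda\bar x=(1-\alpha\lambda)b+\alpha\lambda p .$$

So $p$ and $b$ always lie in $[-\frac18,0]^2$. It follows that $\|\bar x\|_\infty\le\frac18$ and $\|b^+-b\|_\infty\le\alpha/8$. Since $\|c_j\|_1=1$, we also have $g_j(\bar x)=\langle c_j,\bar x\rangle$.

Sum over the steps of one epoch, evaluating each vector just before the step. We claim that

$$\sum\alpha\langle a_j,p\rangle=\frac{\eta^2}{2n}\le\frac{\eta^2}8,\qquad \sum\alpha\langle a_{j-1},p\rangle=-\frac{\eta^2}8,\qquad \Big|\sum\alpha\langle c_j,b\rangle\Big|\le\frac{\eta^2}{32}.$$

The first identity follows by telescoping $\|p\|^2$. For the second, $\langle a_{j-1},p\rangle$ equals $0,-\eta/4,-\eta/4,0$ on the four blocks of the epoch. For the third, pair steps that are $n/2$ apart. Their vectors $c_j$ are opposite, and their vectors $b$ differ by at most $\eta/16$ in each coordinate. Combining the three estimates gives

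$$\sum\alpha\langle c_j,\bar x\rangle\le\frac{\eta^2}{32}-\frac{3\eta^2}{32}+\frac{\eta^2}{32}=-\frac{\eta^2}{32}.\tag{15}$$

**The crossing time.** A step from a point with $u\ge2$ satisfies

$$u-u^+=\frac{\alpha\kappa\Psi'(u)}{\ell^2}\,[g_j(x)+4\kappa]+\frac\alpha4(u-5)_+ .$$

In particular, a step from $u\ge4$ lands at $u^+\ge3$. So if $u$ ever falls below $2$, there is a run of consecutive steps, all starting in $[2,4)$, over which $u$ decreases by at least $1$. At each of these steps,

$$u-u^+\le\frac{\alpha\kappa}{6\ell^2}\,[\langle c_j,\bar x\rangle+6\kappa].$$

By (15), a complete epoch within this run decreases $u$ by at most

$$\frac\kappa{6\ell^2}\Big(6\kappa\eta-\frac{\eta^2}{32}\Big)\le\frac{48\kappa^3}{\ell^2},$$

whatever the value of $\eta$. The run contains at most two incomplete epochs, which together contribute less than $\frac12$. It therefore contains at least $\ell^2/(96\kappa^3)\ge cR^2\theta^{-3}$ complete epochs. Undoing the normalization proves (a). ∎

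### D.3 Proof of Theorem 4(b)

**The instance.** Now set

$$\ell=\frac R2,\qquad A=\frac\kappa{24\mu},\qquad B=\frac{\ell^2}{900},\qquad K=\Big\lfloor\frac{\sqrt{AB}}{80\kappa^2}\Big\rfloor,\qquad s=\frac\ell{3\sqrt K}.$$

The hypotheses give $A\le B$, $K\ge4$ and $K=\Theta(R\mu^{-1/2}\theta^{-3/2})$.

Let $e_1,\dots,e_K\in\mathbb R^m$ be orthonormal, and put $y_*=3s\sum_ie_i$, so that $\|y_*\|=\ell$. For $1\le i\le K$, define

$$\varrho(y)=1+\sqrt{1+\|y\|^2/\ell^2},\qquad \tau_i=\frac{K+1-i}{3K},\qquad u_i(y)=2-\frac{\langle e_i,y\rangle}s+\tau_i\varrho(y).$$

The term $\tau_i\varrho$ will hide undiscovered directions even from queries of very large norm.

Put $u_0=0$, $\delta_i=(u_i-u_{i-1})_+$ and $\delta_{K+1}=0$. Let $\omega_{ij}=2$ if $i\equiv j\pmod 2$, and $\omega_{ij}=1$ otherwise. Define

$$\psi=\frac1K\sum_{i=1}^KP(u_i),\qquad q_j=\frac12\sum_{i=1}^K\omega_{ij}\delta_i^2,\qquad Q_j=\frac{s^2}{100}q_j,\qquad h_j=A\psi+Q_j .$$

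At $y_*$ we have $0>u_1>\dots>u_K$, so all these functions vanish there.

**Basic estimates.** Let $J$ be the Jacobian of $y\mapsto u=(u_1,\dots,u_K)$. We have $\|\tau\|\le\sqrt K/3$ and $\|\nabla\varrho\|\le1/\ell$. Thus $sJ$ differs from a matrix with orthonormal rows by at most $\frac19$ in operator norm. For all $v\in\mathbb R^K$,

$$\tfrac12\|v\|^2\le s^2\|J^{\top}v\|^2\le2\|v\|^2.\tag{16}$$

Direct differentiation gives

$$\partial u_i=u_i+1-\tau_i\beta,\qquad \beta:=\varrho-\partial\varrho=1+\frac{1+\langle y,y_*\rangle/\ell^2}{\sqrt{1+\|y\|^2/\ell^2}}\in[0,3].$$

Hence $u_i\le\partial u_i\le u_i+1$. Since $\tau_i$ decreases in $i$, we also have $\partial(u_i-u_{i-1})\ge u_i-u_{i-1}$ for every $i\ge1$. Consequently,

$$\partial Q_j\ge2Q_j,\qquad \frac1K\sum_iP'(u_i)^2\le\frac1K\sum_iu_iP'(u_i)\le\partial\psi\le3.\tag{17}$$

The $i$-th entry of $\nabla_uq_j$ is $\omega_{ij}\delta_i-\omega_{i+1,j}\delta_{i+1}$, a difference of nonnegative numbers. So $\|\nabla_uq_j\|^2\le8q_j$. With (16), (17) and $s^2K=\ell^2/9$, we obtain

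$$\|\nabla\psi\|^2\le\frac{18}{\ell^2}\min\{1,\partial\psi\},\qquad \|\nabla Q_j\|^2\le\frac8{100}\,\partial Q_j.\tag{18}$$

**Condition (E1).** A function $\Phi(u(y))$ has Hessian

$$J^{\top}(\nabla_u^2\Phi)J+\langle\nabla_u\Phi,\tau\rangle\nabla^2\varrho .$$

Here $\|\nabla^2\varrho\|\le2/(\ell^2\varrho)$ and $\|u\|\le4\sqrt K\varrho$. As a function of $u$, each $q_j$ is $8$-smooth with $\|\nabla_uq_j\|\le8\|u\|$. Likewise, $\psi$ is $(1/K)$-smooth in $u$ with $|\langle\nabla_u\psi,\tau\rangle|\le\frac13$. These bounds give

$$\|\nabla^2\psi\|\le\frac{19}{\ell^2},\qquad \|\nabla^2Q_j\|\le\frac{19}{100}.$$

Since $A/\ell^2\le1/900$ and $\ell^2\ge19$, condition (E1) follows.

**Condition (E2).** By (18),

$$\|\nabla h_j\|^2\le\frac{36A}{\ell^2}\,A\,\partial\psi+\frac{16}{100}\,\partial Q_j\le\frac12\partial h_j .$$

It remains to show that $\partial h_j\ge2\kappa^2[\psi^2+(\partial\psi)^2]$.

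Suppose first that $u_i\le1$ for all $i$. Then $P(u_i)\le u_iP'(u_i)$, so $\psi\le\partial\psi$ and $\psi^2+(\partial\psi)^2\le4\partial\psi$. The claim follows from $A\ge8\kappa^2$.

Otherwise, let $i_1$ be the first index with $u_{i_1}>1$. Let $i_0\ge0$ be the last earlier index with $u_{i_0}\le\frac12$, and put $r=i_1-i_0$. Each of the $r-1$ indices strictly between them has $u_iP'(u_i)\ge\frac14$. The Cauchy–Schwarz inequality gives $\sum_i\delta_i^2\ge1/(4r)$. By (17) and $s^2/100=B/K$,

$$\partial h_j\ge\frac1{4K}\Big(A(r-1)+\frac Br\Big)\ge\frac{2\sqrt{AB}-A}{4K}\ge\frac{\sqrt{AB}}{4K}\ge20\kappa^2 .$$

This suffices, because $\psi^2+(\partial\psi)^2\le10$.

**Condition (E3).** The $i$-th entry of $\nabla_u(q_1-q_2)$ is $\pm(\delta_i+\delta_{i+1})$. Using $h_3=h_1$, $h_4=h_2$ and (16),

$$\frac14\sum_j\|\nabla h_j\|^2\ge\frac14\|\nabla(h_1-h_2)\|^2\ge\frac{s^2}{8\cdot10^4}\sum_i\delta_i^2=\frac1{600}(\bar h-A\psi).$$

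Since $\frac1{600}\ge4\mu$ and $\kappa\ge4\mu A$, condition (E3) follows. Lemma 3 therefore applies.

**Each query reveals at most one direction.** Suppose that

$$|\langle e_i,y\rangle|\le\frac{\|y\|}{18K^{3/2}}\quad\text{for all }i\ge t.\tag{19}$$

Then $|\langle e_i,y\rangle|/s<\varrho(y)/(6K)$ for these $i$. It follows that $u_i>2$ for $i\ge t$, and $u_i<u_{i-1}$ for $i>t$. These inequalities are strict. So on a neighborhood of $y$, we have $P(u_i)=1$ for $i\ge t$ and $\delta_i=0$ for $i>t$.

Give $y$ dimension $m=\lfloor(d-2)/2\rfloor$, and give $z$ the remaining $d-2-m\ge m$ coordinates. Draw the frame $(e_i)$ uniformly. Independently, draw $z_*$ uniformly from the ball of radius $R/2$.

Consider an algorithm with $T\le K/2$ queries, and regard its output as query $T+1$. Simulate it by answering query $t$ from a modified instance. In this instance $\nu$ is replaced by its maximum value, and for $i>t$ we replace $P(u_i)$ by $1$ and $\delta_i$ by $0$.

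The $t$-th simulated query depends only on the random seed and on $e_1,\dots,e_{t-1}$. Given these, each $e_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m-K$. By Chebyshev's inequality, it violates (19) at that query with probability at most $324K^3/(m-K)$. The $z$-block of the query is within distance $R/4$ of $z_*$ with probability at most $2^{-m}$. The probability that any of these events occurs is thus at most

$$p_m=\frac{324K^5}{m-K}+K2^{-m}.$$

If none occurs, induction on $t$ shows that the true and simulated runs agree. The output then has $\psi\ge(K-T)/K\ge\frac12$, so $\bar h\ge A/2=\kappa/(48\mu)$. By (13), the expected gap is at least $(1-p_m)(\varepsilon_*+\theta/\mu)$, which exceeds $\hat\varepsilon$ for large $m$.

Some fixed frame and center therefore defeat the algorithm. Hence $\mathcal Q_d(\hat\varepsilon)>K/2$ for all large $d$, and undoing the normalization proves (b). ∎
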